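# Risk-Sensitive Soft Bellman Equations from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Ito and Kashima on risk-sensitive control as inference: under either log-probability or Rényi entropy regularization, the unique optimal policy is a Gibbs density determined by a soft Bellman equation. The original proof treats the two regularizers by separate dynamic programming arguments and needs a duality lemma for the second. We solve the first problem with a telescoping sum and one application of Jensen's inequality. We then show that the second objective is exactly the first, evaluated at a normalized power of the policy. The argument covers the full parameter ranges and removes the assumption that the costs are bounded below.

## 1 Introduction

Control as inference treats the search for a policy as the approximation of a posterior distribution on trajectories. With the Kullback–Leibler (KL) divergence, it leads to maximum entropy (MaxEnt) control [2]. Ito and Kashima [1] used the Rényi divergence instead and called the framework risk-sensitive control as inference (RCaI). They showed that it leads to exponential-utility control with a log-probability (LP) regularizer [1, Theorem 2], and they solved this problem by a soft Bellman equation [1, Theorem 3]. They also solved the corresponding problem with a Rényi entropy regularizer [1, Theorem 6].

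The two solutions differ only in a coefficient, but their proofs are separate. Each derives a Bellman equation by passing an infimum over future policies through an expectation. For the LP regularizer, the remaining minimization is rewritten as a Rényi divergence. For the Rényi entropy, it is solved by a duality lemma, whose proof uses four applications of Hölder's inequality and a reflection argument for negative orders. A further induction propagates the lower bounds that the lemma requires. This raises the question of whether one elementary argument gives both results.

**Contributions.** We show that it does.

1. We prove the LP result without the dynamic programming principle (Theorem 2). The cost of any policy is computed exactly in terms of its likelihood ratio to the Gibbs policy. One application of Jensen's inequality then gives optimality and uniqueness, for all time steps and both signs of the risk parameter.
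2. We reduce the Rényi entropy problem to the LP problem by the one-line identity (11) (Theorem 3). This is the larger saving, since it replaces Appendices D and E of [1]. It also explains why the two Bellman equations have the same form.

The equivalence [1, Theorem 2] is already a direct computation. We reproduce it as Proposition 1 for completeness. No result of [1] is used in our proofs.

**Related work.** The duality lemma of [1] adapts one of Atar, Chowdhary and Dupuis [3]. Among later papers, [4] proves a continuous-time version of the equivalence using Girsanov's theorem. The paper [5] obtains a recursion of the same form from a KL-regularized problem in which the transitions are also decision variables. The one-step LP optimization appears in [6, Appendix A.7]. We know of no earlier reduction of the Rényi entropy control problem to the LP problem.

Our ingredients are classical. The telescoping sum is the one behind the performance difference lemma [7], and risk-neutral formulas expressing suboptimality as a divergence appear in [8, 9]. Tilting the transitions by the exponentiated value function is standard in risk-sensitive control; see, e.g., [5, 10]. Normalized powers of a density, called *escort densities*, occur in Campbell's coding theorem [11].

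The closest precedent for our reduction is the fact that relative $\alpha$-entropy is a Rényi divergence between escorts [12], [13, Lemma 2(c)]. For a single time step and a positive entropy order, our argument amounts to that fact. What we add is that the escort substitution identifies the two control objectives over the whole horizon, including negative orders.

**Notation.** All sets and functions are measurable. Sums and products over $t$ run from $0$ to $T-1$. As in [1], the Rényi entropy of a density $\rho$ on $\mathbb U$ and the Rényi divergence of $P\ll P'$ are

$$
\mathcal H_q(\rho):=\frac{1}{q(1-q)}\log\int_{\mathbb U}\rho^q\,\mathrm du,\qquad
D_\alpha(P\|P'):=\frac1{\alpha-1}\log \mathbb E_P\Big[\Big(\frac{\mathrm dP}{\mathrm dP'}\Big)^{\alpha-1}\Big],
$$

where $q\in\mathbb R\setminus\{0,1\}$ and $\alpha>0$, $\alpha\ne1$. The class $L^q(\mathbb U)$ consists of the densities with $\int_{\mathbb U}\rho^q\,\mathrm du<\infty$. For $q<0$ we have $0^q=\infty$, so its members are positive almost everywhere (a.e.).

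## 2 Brief introduction to risk-sensitive control as inference

Let $\mathbb X\subseteq\mathbb R^{n_x}$ be the state space, and let the control space $\mathbb U\subseteq\mathbb R^{n_u}$ have positive, possibly infinite, Lebesgue measure. For discrete controls, read $\mathrm du$ as counting measure. The transition kernels $p_t(\mathrm dx'|x,u)$ need not have densities. The costs are real-valued, and a trajectory $\tau=(x_{0:T},u_{0:T-1})$ has total cost

$$
C:=c_T(x_T)+\sum_t c_t(x_t,u_t).
$$

A policy $\pi$ is a sequence of conditional densities $\pi_t(u|x)$. Along a trajectory we omit arguments: a function with index $t$ is evaluated at $x_t$ or $(x_t,u_t)$. The trajectory law from $x_0=x$ is

$$
\mathbb P_x^\pi(\mathrm d\tau)=\Big(\prod_t\pi_t\Big)\,m_x(\mathrm d\tau),\qquad
m_x(\mathrm d\tau):=\delta_x(\mathrm dx_0)\prod_t \mathrm du_t\,p_t(\mathrm dx_{t+1}|x_t,u_t). \tag{1}
$$

Fix a risk parameter $\eta\neq0$. The LP and Rényi entropy regularized problems, with weights $\lambda$ and $\varepsilon$, are to minimize

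$$
J_\lambda(\pi;x):=\frac1\eta\log\mathbb E_x^\pi\Big[\exp\Big(\eta C+\eta\lambda\sum_t\log\pi_t\Big)\Big], \tag{2}
$$

$$
\mathscr J_\varepsilon(\pi;x):=\frac1\eta\log\mathbb E_x^\pi\Big[\exp\Big(\eta C-\eta\varepsilon\sum_t\mathcal H_{1-\varepsilon\eta}\big(\pi_t(\cdot|x_t)\big)\Big)\Big]. \tag{3}
$$

In (3), a policy is admissible if every $\pi_t(\cdot|x)$ belongs to $L^{1-\varepsilon\eta}(\mathbb U)$. The main text of [1] uses unit weights, and its appendices allow general positive weights.

We call a policy *the unique optimal policy* if, for every $x$, it is a minimizer and every other minimizer agrees with it $m_x$-a.e. at each time. Appendix A matches this formulation and our hypotheses with those of [1].

For the link with inference, suppose that the costs are nonnegative and $\mathbb U$ has finite measure. Draw $x_0$ from a given law, and write $m,\mathbb P^\pi,J_1(\pi)$ for the corresponding objects. Give the controls a uniform prior, and condition on an optimality event $\mathcal O$ whose likelihood is $e^{-C}$. The posterior is $\mathbb P(\cdot|\mathcal O)=K^{-1}e^{-C}m$, where $K=\int e^{-C}\mathrm dm\in(0,\infty)$. By (1), the density of $\mathbb P^\pi$ with respect to the posterior is $Ke^C\prod_t\pi_t$. Inserting this into the definition of $D_{1+\eta}$ gives the following.

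**Proposition 1** ([1, Theorem 2]). *In the setting of the preceding paragraph, for $\eta>-1$, $\eta\ne0$,*

$$
D_{1+\eta}\big(\mathbb P^\pi\,\|\,\mathbb P(\cdot|\mathcal O)\big)=J_1(\pi)+\log K.
$$

*Hence RCaI is equivalent to LP regularized risk-sensitive control.* ♢

From now on, the costs may have either sign and $\mathbb U$ may have infinite measure.

## 3 Optimal control via Jensen's inequality

In this section, we solve (2) and then reduce (3) to it. The derivation preceding each theorem is its complete proof.

### 3.1 Derivation of the optimal control for LP regularization

Put $a:=1+\lambda\eta$ and assume that $\lambda a>0$. For $\lambda=1$, this is the condition $\eta>-1$ of [1]. We also allow $\lambda$ and $a$ to be both negative, which Subsection 3.2 will need. In that case, only policies with every $\pi_t(\cdot|x)$ positive a.e. are admissible.

Starting from $V_T:=c_T$, define

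$$
Q_t(x,u):=c_t(x,u)+\frac1\eta\log\int_{\mathbb X} e^{\eta V_{t+1}(x')}p_t(\mathrm dx'|x,u), \tag{4}
$$

$$
V_t(x):=-\lambda\log\int_{\mathbb U}e^{-Q_t(x,u)/\lambda}\,\mathrm du, \tag{5}
$$

and assume that these functions are real-valued. By the soft Bellman equation (5),

$$
\pi_t^*(u|x):=\exp\Big(\frac{V_t(x)-Q_t(x,u)}{\lambda}\Big) \tag{6}
$$

is a strictly positive density.

Fix $x$ and an admissible policy $\pi$, and write $\mathbb P^*,\mathbb E^*$ for $\mathbb P_x^{\pi^*},\mathbb E_x^{\pi^*}$. Set

$$
L:=\prod_t\frac{\pi_t}{\pi_t^*}=\frac{\mathrm d\mathbb P_x^\pi}{\mathrm d\mathbb P^*},\qquad
M:=\prod_t e^{\eta(c_t+V_{t+1}-Q_t)}>0.
$$

By (4), the $t$-th factor of $M$ has conditional mean one given $(x_{0:t},u_{0:t})$, under any policy. Hence $M$ has mean one under any policy, and so

$$
\mathbb E^*[M]=1,\qquad \mathbb E^*[ML]=\mathbb E_x^\pi[M]=1. \tag{7}
$$

Since $\lambda\log\pi_t^*=V_t-Q_t$ and $V_T=c_T$, the regularized cost telescopes:

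$$
C+\lambda\sum_t\log\pi_t=V_0(x)+\sum_t(c_t+V_{t+1}-Q_t)+\lambda\log L. \tag{8}
$$

Substituting (8) into (2) gives

$$
e^{\eta(J_\lambda(\pi;x)-V_0(x))}=\mathbb E_x^\pi[ML^{\lambda\eta}]=\mathbb E^*[ML^a]. \tag{9}
$$

The event $\{L=0\}$ contributes nothing to the last term: $L^a$ vanishes there if $a>0$, and the event is null if $a<0$.

By (7), $M\mathbb P^*$ is a probability measure under which $L$ has mean one. The function $s\mapsto s^a/\eta$ is strictly convex, because its second derivative is $\lambda a s^{a-2}>0$. Jensen's inequality therefore yields

$$
\frac1\eta\,e^{\eta(J_\lambda(\pi;x)-V_0(x))}=\mathbb E^*\Big[M\,\frac{L^a}{\eta}\Big]\ \ge\ \frac1\eta, \tag{10}
$$

with equality if and only if $L=1$ almost surely under $M\mathbb P^*$, or equivalently under $\mathbb P^*$.

The map $v\mapsto e^{\eta v}/\eta$ is strictly increasing for either sign of $\eta$. Thus $J_\lambda(\pi;x)\ge V_0(x)$, with equality exactly when $\mathbb P_x^\pi=\mathbb P^*$. Equal trajectory laws have almost surely equal conditional densities of $u_t$ given $x_t$. Since $\pi^*>0$, this means that $\pi_t=\pi_t^*$ holds $m_x$-a.e. for every $t$.

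Finally, let $\lambda>0$ and let the dynamics be deterministic, $x_{t+1}=\bar f_t(x_t,u_t)$. Then (4) reads $Q_t=c_t+V_{t+1}\circ\bar f_t$, so $\pi^*$ does not depend on $\eta$ and the middle sum in (8) vanishes. The MaxEnt objective, with the Shannon entropy written as the mean of $-\log\pi_t$, becomes

$$
\mathbb E_x^\pi\Big[C+\lambda\sum_t\log\pi_t\Big]=V_0(x)+\lambda\,\mathbb E^*[L\log L].
$$

By the strict convexity of $s\log s$, this too is minimized exactly when $L=1$ almost surely. We have proved the following theorem, which contains [1, Theorem 3].

**Theorem 2.** *Let $\eta\ne0$ and $\lambda(1+\lambda\eta)>0$, and assume that (4), (5) are real-valued. Then (6) is the unique optimal policy for (2), and the optimal value is $V_0(x)$.*

*For deterministic dynamics, $Q_t(x,u)=c_t(x,u)+V_{t+1}(\bar f_t(x,u))$. If in addition $\lambda>0$, the optimal MaxEnt policy is (6), and it solves (2) for every nonzero $\eta>-1/\lambda$.* ♢

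### 3.2 Rényi entropy regularization as LP regularization

Let $\varepsilon>0$ and $\eta\notin\{0,1/\varepsilon\}$, and put

$$
q:=1-\varepsilon\eta,\qquad \lambda:=\varepsilon/q.
$$

Then $a=1+\lambda\eta=1/q$ and $\lambda a=\varepsilon/q^2>0$. So this weight is covered by Theorem 2, whatever the sign of $q$.

For a policy $\pi$ admissible in (3), define its *escort policy* $\sigma$ by

$$
\sigma_t(u|x):=\frac{\pi_t(u|x)^q}{N_t(x)},\qquad N_t(x):=\int_{\mathbb U}\pi_t(u|x)^q\,\mathrm du\in(0,\infty).
$$

If $q<0$, then $\sigma_t(\cdot|x)$ is positive a.e., so $\sigma$ is always admissible in (2). The definition of $\mathcal H_q$ gives $\varepsilon\eta\,\mathcal H_q(\pi_t(\cdot|x))=q^{-1}\log N_t(x)$. Hence

$$
\pi_t\,e^{-\varepsilon\eta\,\mathcal H_q(\pi_t(\cdot|x_t))}=\pi_t\,N_t^{-1/q}=\sigma_t^{\,1+\lambda\eta}. \tag{11}
$$

Multiply (11) over $t$ and integrate against $e^{\eta C}m_x$. By (1), the left side gives the expectation in (3) for $\pi$, and the right side gives the expectation in (2) for $\sigma$. Therefore

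$$
\mathscr J_\varepsilon(\pi;x)=J_\lambda(\sigma;x). \tag{12}
$$

By Theorem 2, the right side of (12) is at least $V_0(x)$, with equality exactly when $\sigma_t\propto e^{-Q_t/\lambda}$ holds $m_x$-a.e. for every $t$. Since $\sigma_t\propto\pi_t^q$ and $q\lambda=\varepsilon$, this condition says that $\pi_t\propto e^{-Q_t/\varepsilon}$. Such a policy exists when $e^{-Q_t/\varepsilon}$ is integrable in $u$. It is then admissible, because its $q$-th power is proportional to the integrand in (5). We obtain the following theorem, which contains [1, Theorem 6].

**Theorem 3.** *Let $\varepsilon>0$ and $\eta\in\mathbb R\setminus\{0,1/\varepsilon\}$. Define $Q_t,V_t$ by (4), (5) with $\lambda=\varepsilon/(1-\varepsilon\eta)$, so that*

$$
V_t(x)=-\frac{\varepsilon}{1-\varepsilon\eta}\log\int_{\mathbb U}\exp\Big(-\frac{1-\varepsilon\eta}{\varepsilon}\,Q_t(x,u)\Big)\mathrm du.
$$

*Assume that these functions are real-valued and that $Z_t(x):=\int_{\mathbb U}e^{-Q_t(x,u)/\varepsilon}\,\mathrm du<\infty$ for all $t$ and $x$. Then*

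$$
\pi_t^\star(u|x):=\frac{e^{-Q_t(x,u)/\varepsilon}}{Z_t(x)}
$$

*is the unique optimal policy for (3), and the optimal value is $V_0(x)$.* ♢

### 3.3 Further consequences

The following observations are not needed for the proofs above.

**Exact suboptimality.** For $\lambda>0$, identity (9) can be written as

$$
J_\lambda(\pi;x)-V_0(x)=\lambda\,D_{1+\lambda\eta}\big(M\mathbb P_x^\pi\,\|\,M\mathbb P^*\big).
$$

Thus the loss incurred by any policy is a Rényi divergence between trajectory laws with tilted transitions. This is a risk-sensitive counterpart of the formulas in [8, 9].

**The duality lemma.** Let $\beta<\gamma$ be nonzero, and let $g:\mathbb U\to\mathbb R$ be such that $e^{\beta g}$ and $e^{-(\gamma-\beta)g}$ are integrable. Apply Theorem 3 with $T=1$, $c_0=g$, $c_1=0$, $\eta=\gamma$ and $\varepsilon=1/(\gamma-\beta)$. With $q=-\beta/(\gamma-\beta)$, it gives

$$
\frac1\beta\log\int_{\mathbb U} e^{\beta g}\,\mathrm du=\min_{\rho\in L^q(\mathbb U)}\Big\{\frac1\gamma\log\int_{\mathbb U} e^{\gamma g}\rho\,\mathrm du-\frac{\mathcal H_q(\rho)}{\gamma-\beta}\Big\},
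$$

with unique minimizer $\rho\propto e^{-(\gamma-\beta)g}$. This is [1, Lemma 5], without the boundedness condition in its precise version. Replacing $(\beta,\gamma,g)$ by $(-\gamma,-\beta,-h)$ gives the supremum form in [1, Appendix D].

**Lower bounds on the costs.** Unlike [1, Theorem 6], Theorem 3 does not require the costs to be bounded below. The induction in [1, Appendix E] uses that assumption to conclude that the value functions are bounded below, and this inference can fail when $\mathbb U$ has infinite measure. For example, take $\mathbb X=\mathbb U=\mathbb R$, $T=1$, $\varepsilon=1$, $\eta=1/2$, $c_0(x,u)=e^{-x}|u|$ and $c_1=0$. All hypotheses of [1, Theorem 6] hold, but $V_0(x)=-2x-2\log4$. Our proof does not need this step.

## 4 Conclusions

We proved both characterizations of the optimal policy in [1] using a telescoping sum, Jensen's inequality and a change of variables. Rényi entropy regularization with weight $\varepsilon$ is LP regularization of the escort policy with weight $\varepsilon/(1-\varepsilon\eta)$. This change of weight accounts for the only difference between the two soft Bellman equations.

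Like the original theorems, the results concern a finite horizon. We have not treated the reinforcement learning algorithms of [1]. It remains to be seen whether (12) is useful for transferring such algorithms from one regularizer to the other.

## A More details on the problem formulation

In this appendix, we check that Theorems 2 and 3 give the statements of [1] in the form used there.

**Other starting times.** After relabeling time, both theorems apply to the problem started at time $t$ in state $x$. Hence $V_t(x)$ is the optimal cost-to-go. Moreover, any policy that is optimal from $(t,x)$ has $\pi_t(\cdot|x)$ equal a.e. to the stated Gibbs density. This gives uniqueness at every time and every state.

**The hypotheses.** In [1], $V_t$ is defined as the optimal cost-to-go and $Q_t$ is defined from it by (4). Both are taken to be real-valued. The integral in (5) is assumed finite, and for the Rényi entropy problem so is $Z_t$.

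These hypotheses imply ours. The two definitions of $V_T$ agree. If our hypotheses hold at all times after $t$, the preceding paragraph shows that the two definitions of $V_{t+1}$ agree, and hence so do those of $Q_t$. The assumptions of [1] then make $Q_t$ real-valued and the required integrals finite. The integral in (5) is also positive, so $V_t$ is real-valued, and our hypotheses hold at time $t$.

**Random initial states.** Let $J$ denote either objective. For a random initial state, $e^{\eta J(\pi)}/\eta$ is the average of $e^{\eta J(\pi;x_0)}/\eta$ over $x_0$. The Gibbs policy minimizes the integrand at every point, so it is optimal, with value $\eta^{-1}\log\mathbb E[e^{\eta V_0(x_0)}]$. When this value is finite, any other minimizer must be optimal from almost every $x_0$. It therefore agrees with the Gibbs policy $m$-a.e.
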